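# THE COST OF MEMORY – A LOWER BOUND FOR SHAPE ON SMOOTH TWO-STAGE STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

The SHAPE algorithm of Cheung and Powell differs from the auxiliary function method of Culioli and Cohen in that it carries past gradients forward. We show that this memory can make it slower by a polynomial factor. Given a horizon $N$ and the curvature of an isotropic quadratic approximation, we construct a two-stage stochastic linear program, with smooth expected recourse and bound constraints, on which each of the first $N$ iterates of SHAPE has error $\Omega(1/N)$. One problem defeats all stepsizes in $(0,1]$, even those chosen with full knowledge of the problem. With exact gradients the bound is tight, while the auxiliary function method attains $O(N^{-1.27})$ on the same problem by a known theorem. For strongly convex problems with condition number $\kappa$, the corresponding worst-case iteration counts are $\Theta(\kappa\log(1/\varepsilon))$ and $O(\kappa^{0.79}\log(1/\varepsilon))$. The separation is asymptotic: our constants are extremely poor, and the dimension is at least exponential in $N$.

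---

A planner who must commit resources before demands are known often replaces the expected future cost with a convenient convex function. The resulting plan is evaluated, the dual prices are used to correct the function, and the plan is recomputed. Each correction requires a new solution of the first-stage problem, so it matters how many corrections are needed.

Two classical methods work in this way. The auxiliary function method (Culioli and Cohen 1990) builds each correction from the latest gradient. SHAPE (Cheung and Powell 2000) accumulates its corrections. Cheung and Powell prove almost sure convergence, liken the step from the first method to the second to the step from steepest descent to conjugate gradients, and suggest comparing the two. Later work (e.g., Zhou et al. 2020) treats piecewise linear approximations. We know of no result that separates the worst-case rates of the two methods.

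The closest literature concerns gradient descent on smooth convex functions. Occasional long steps improve its rate from $1/N$ to $N^{-1.27}$ (Altschuler and Parrilo 2025), also under constraints (Bok and Altschuler 2025). Lower bounds beyond the classical $N^{-2}$ (Nemirovsky and Yudin 1983) are given by Ma and Chen (2026), Jung et al. (2026), Ye and Liu (2026), and Jeong and Hong (2026), who show that this improved rate is optimal for predetermined steps. These bounds choose the problem after the stepsizes. The order matters, since randomized steps can do better (arXiv:2612.42935). Dragomir et al. (2022) prove a $1/N$ bound for Bregman methods, using an adversarial kernel and an objective that is smooth only relative to it.

We prove a $1/N$ bound for SHAPE with a quadratic approximation, and we choose the problem before the stepsizes. The bound therefore covers random rules, adaptive rules and exact line searches, provided the stepsizes stay in $(0,1]$. Our construction starts from the chain of one-sided Huber functions of Jung et al. (2026), and the idea of selecting the long steps goes back to Ma and Chen (2026). What we add is a link that exploits the memory of SHAPE. It amplifies errors so strongly that we can afford to include a chain for every possible pattern of stepsizes.

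Section 1 isolates the memory term and outlines the argument. Section 2 builds the hard problems. Section 3 proves the lower bound and a matching upper bound, and §4 discusses their scope.

## 1. THE BASIC IDEA

We consider

$$\min_{x\in\mathcal X}\ \bar Q(x)=E_\omega Q(x,\omega),\tag{1}$$

where $\mathcal X$ is convex and compact and each $Q(\cdot,\omega)$ is convex. From an initial approximation $\hat Q^0$, SHAPE computes

$$x^k=\arg\min_{x\in\mathcal X}\hat Q^k(x),\qquad \hat Q^{k+1}(x)=\hat Q^k(x)+a_k(g^k-\hat q^k)^Tx,\tag{2}$$

where $\hat q^k=\nabla\hat Q^k(x^k)$ and $g^k$ is gradient information at $x^k$. Since $\hat Q^k-\hat Q^0$ is linear, with slope $\hat q^k-\nabla\hat Q^0(x^k)$, we have

$$\hat Q^{k+1}(x)=\hat Q^0(x)+\big(a_kg^k-\nabla\hat Q^0(x^k)\big)^Tx+(1-a_k)(\hat q^k)^Tx.\tag{3}$$

Deleting the last term gives the auxiliary function method. The vector $-\hat q^k$ is normal to $\mathcal X$ at $x^k$. Thus the methods agree at interior points, and the only additional thing SHAPE remembers is how hard it has been pushed against the constraints.

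Now take

$$\hat Q^0(x)=\tfrac{\lambda}{2}\|x-x^0\|^2,\qquad x^0\in\mathcal X.\tag{4}$$

Any separable, strongly convex quadratic with a feasible minimizer has this form, up to a constant, after a change of units. Write $\hat Q^k(x)=\frac\lambda2\|x-z^k\|^2+\text{constant}$, and call $\eta_k=a_k/\lambda$ the *length* of step $k$. Then $z^0=x^0$ and

$$x^k=\Pi_{\mathcal X}(z^k),\qquad z^{k+1}=x^k+(1-a_k)(z^k-x^k)-\eta_kg^k,\tag{5}$$

where $\Pi_{\mathcal X}$ is Euclidean projection. This is also the normal map iteration of Qiu et al. (2023). The auxiliary function method becomes $x^{k+1}=\Pi_{\mathcal X}(x^k-\eta_kg^k)$. Because $\lambda$ may be small, the condition $a_k\le1$ permits long steps.

To beat the rate $1/N$, a method must take long steps, and the short steps between them must remove the errors that long steps would magnify. In (5), however, a variable remains at its bound until its coordinate of $z^k$ returns to the feasible interval. We arrange for the return to occur during a long step. The variable then ignores the short steps and responds only to the long one.

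If the long steps have length about $\theta$, each such event gains a factor of order $\sqrt\theta$. Its timing needs to be predicted only to within a fraction of $\theta$. When long steps are frequent, the gain exceeds the cost of including every prediction in the problem. When they are infrequent, the method is slow anyway.

## 2. A FAMILY OF RECOURSE PROBLEMS

Fix $\mu\in[0,1/2]$. A *scale* is a number $\theta\ge1$ with $\mu\theta\le1/2$. A *chain* is specified by a scale and by links $j=0,\dots,m$, each carrying four integer labels:

- $s_j\in\{0,1\}$ says whether the link is *free* ($s_j=0$) or *held* ($s_j=1$);
- $n_j\ge1$ predicts the total length of the short steps before the next long step;
- $d_j\ge0$ predicts the growth of the memory;
- $i_j\ge1$ times the start of the next link.

**Construction: CHAIN**

*Step 1.* Set $D_0=\sigma_0=1$, $b_0=\Gamma_0=0$, and

$$t_j=n_j\theta,\qquad \pi_j=e^{-2\mu t_j},\qquad \epsilon_j=t_j^{-s_j/2},\qquad h_j=\sum_{l<j}d_l.$$

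*Step 2.* For $j=0,\dots,m$ in turn, set

$$A_j=\frac{\pi_jD_j}{96},\qquad Y_j=\frac{\pi_j^3\sigma_jD_j}{264},\qquad W_j=\frac{Y_j}{50\,\epsilon_jt_j}.\tag{6}$$

For a free link, set

$$\sigma_{j+1}=\pi_j/2,\qquad b_{j+1}=i_j\theta\sigma_{j+1}W_j,\qquad \Gamma_{j+1}=0.\tag{7}$$

For a held link, let $\rho_j=i_j2^{-h_j-2}$ and set

$$\sigma_{j+1}=\frac1{2(1+\rho_j)},\qquad b_{j+1}=0,\qquad \Gamma_{j+1}=\frac{\rho_jW_j}{1+\rho_j}.\tag{8}$$

In both cases, set

$$D_{j+1}=\bar\eta_j\sigma_{j+1}W_j,\qquad \bar\eta_j=\theta\max\{1,\,2^{d_j}/(4n_j)\}.\tag{9}$$

*Step 3.* The first-stage vector is $x=(p_0,\dots,p_{m+1},v_0,\dots,v_m)$. Each coordinate lies in $[0,M]$, where $M$ exceeds every $b_j+D_j$, $A_jt_j$ and $W_jt_j$. The point $x^0$ has $p_0=1$ and all other coordinates zero.

*Step 4.* Let $\xi_j$ and $\xi_j'$ be independent and uniform on $(0,24A_j)$ and $(0,24W_j)$, respectively. Define

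$$Q_j(x,\omega)=\min_{y,y'\ge0}\big\{A_jy+W_jy' :\ y\ge p_j-b_j-v_j-\xi_j,\ \ y'\ge\epsilon_j(v_j+y)-p_{j+1}-\xi_j'\big\},$$

$$Q(x,\omega)=\sum_{j=0}^m\big(Q_j(x,\omega)+\Gamma_{j+1}p_{j+1}\big)+\frac\mu2\|x\|^2.\tag{10}$$

For $\mu=0$, this is a linear recourse problem that is always feasible and has randomness only in its right-hand side.

Link $j$ starts when $p_j$ passes $b_j$. It stores this displacement in $v_j$ and pushes $p_{j+1}$ upward. In a held link, the cost $\Gamma_{j+1}$ has been pressing $p_{j+1}$ against zero since the first iteration, and the memory of this pressure delays the response.

We give the chain the *weight*

$$w=\prod_{j=0}^m\frac1{32\,n_j^2\,i_j^2\,2^{d_j}}.\tag{11}$$

One factor, summed over all labels, is at most $1/2$. Hence the weights of all chains of a given scale sum to at most 1, as in Kraft's inequality for codes.

### An Example

The delay can be seen in one variable. Let $\mathcal X=[0,10]$, $\bar Q(x)=\frac12(x-1)^2$, $x^0=2$ and $\lambda=0.1$. Use exact gradients and step lengths $8,1,1,1,1,8$.

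Both methods first move to $x^1=0$. The auxiliary function method then reaches the optimum $x^2=1$ and stays there. SHAPE produces

$$z^1,\dots,z^5=-6,\ -4.4,\ -2.96,\ -1.664,\ -0.4976.$$

It remains at zero through all four short steps, and the final step sends it to $x^6\approx7.9$.

## 3. LOWER BOUND FOR SHAPE

We begin with the main theorem and the known result with which it is to be compared. Three lemmas and the proof follow. We then show that the bound is attained and extend it to nonquadratic approximations.

### Lower Bound Theorem

We allow any run of SHAPE that satisfies the following:

- **(B.1)** $\hat Q^0$ is given by (4), with $\lambda\ge\lambda_0$.
- **(B.2)** $0<a_k\le1$. The stepsizes may depend on anything, including the problem.
- **(B.3)** $g^k$ is a subgradient of $Q(\cdot,\omega)$ at $x^k$ for some outcome, an average of such subgradients, or the exact gradient $\nabla\bar Q(x^k)$.

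A function is *$L$-smooth* if its gradient is $L$-Lipschitz. It is *$\mu$-strongly convex* if it remains convex after subtracting $\frac\mu2\|x\|^2$.

**THEOREM 1.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge1$, $L>0$, $0\le\mu\le L/2$ and $\lambda_0>0$. There exist a finite-dimensional box $\mathcal X$, a point $x^0\in\mathcal X$, and a problem (1) with an optimal solution $x^*\ne x^0$, such that:*

*(a) $Q$ is a linear recourse function plus $\frac\mu2\|x\|^2$, and $\bar Q$ is $L$-smooth and $\mu$-strongly convex.*

*(b) With $R=\|x^0-x^*\|$, every run satisfying (B.1)–(B.3) obeys, for all $0\le K\le N$,*

$$\bar Q(x^K)-\bar Q(x^*)\ge c\,\frac{LR^2}{N}\,e^{-C\mu N/L},\qquad \|x^K-x^*\|^2\ge c\,R^2e^{-C\mu N/L}.\tag{12}$$

**THEOREM 2.** (From Bok and Altschuler 2025, Theorem 1 and Corollary 2.) *Let $N+1$ be a power of two. There are predetermined step lengths with which projected gradient descent, applied with exact gradients to any $L$-smooth convex function on a closed convex set, has error at most $LR^2N^{-\log_2(1+\sqrt2)}$ after $N$ steps. Here $R$ is the distance from the starting point to a minimizer. Under $\mu$-strong convexity with $\kappa=L/\mu$, suitable step lengths reduce the distance to the minimizer by a factor $\varepsilon$ in $O(\kappa^{1/\log_2(1+\sqrt2)}\log(1/\varepsilon))$ steps.*

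Note that $\log_2(1+\sqrt2)>1.27$. For small $\lambda$, these lengths correspond to stepsizes $a_k\in(0,1)$, and Theorem 1 covers this $\lambda$ because $\lambda_0$ is arbitrary. The two methods are therefore separated on the same problem, with the same approximation and the same range of stepsizes.

### Properties of Chains

When a link $j$ is fixed, we drop its index and write $p'=p_{j+1}$. We call the link *dormant* at $x$ if $p\le b$ and $v=0$.

**LEMMA 1.** *For every chain, $\bar Q$ is 1-smooth and $\mu$-strongly convex, and its minimum on the box is $\bar Q(0)=0$. For every outcome, every subgradient $(\partial_p,\partial_v,\partial_{p'})$ of $Q_j$ at a feasible point satisfies:*

*(i) $\partial_p\le2A$, $\partial_v\le\epsilon W$ and $\partial_{p'}\le0$;*

*(ii) $\partial_v=-A$ if $p-b-v>24A$;*

*(iii) $\partial_{p'}=-W$ if $\epsilon\max\{v,p-b-24A\}-p'>24W$;*

*(iv) all three components vanish if the link is dormant.*

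**PROOF.** Solving the linear program gives

$$Q_j=A(p-b-v-\xi)_++W(r-\xi')_+,\qquad r=\epsilon\max\{v,p-b-\xi\}-p'.\tag{13}$$

The construction gives $\epsilon\le1$ and $\epsilon W\le A$. Statements (i)–(iv) follow from (13). Also, $Q\ge0$ on the box and $Q(0,\omega)=0$. Strong convexity is immediate from (10).

For smoothness, let $\phi(r)=W\,E(r-\xi')_+$. Its derivative lies in $[0,W]$ and is $(1/24)$-Lipschitz. If $\iota$ is the indicator of $\xi<p-b-v$, the gradient of $EQ_j$ is the expectation over $\xi$ of

$$\iota A\,(1,-1,0)+\phi'(r)\,\big(\epsilon\iota,\ \epsilon(1-\iota),\ -1\big).$$

Compare two points at distance $\Delta$. The value of $r$ changes by at most $\sqrt2\Delta$, which contributes at most $\Delta/12$. The indicator changes with probability at most $\sqrt2\Delta/(24A)$, and such a change moves the vector by at most $2\sqrt2A$. This contributes at most $\Delta/6$.

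Thus each $EQ_j$ is $(1/4)$-smooth. Links of equal parity use disjoint variables, so their total over all $j$ is $(1/2)$-smooth. The quadratic term adds $\mu\le1/2$. $\square$

Statements (i)–(iv) are preserved by averaging, so they apply to every choice in (B.3).

Fix $\lambda$, an index $K\le N$, and stepsizes $a_0,\dots,a_{K-1}\in(0,1]$. For a scale $\theta$, define

$$m(\theta)=\#\{k<K:\eta_k>\theta\},\qquad U(\theta)=\sum_{k<K:\ \eta_k\le\theta}\eta_k.$$

The next lemma finds a chain that matches these stepsizes.

**LEMMA 2.** *Let $m=m(\theta)$, $U=U(\theta)$ and $S=\max\{0,m-1-2\lambda U\}$. There is a chain of scale $\theta$ with $m+1$ links, whose labels satisfy*

$$n_j\le N+1,\qquad i_j\le 8n_j/\pi_j,\qquad 2^{d_j}\le\max\{1,1/\lambda\},\tag{14}$$

*on which every run of (5) with these stepsizes and (B.3) satisfies*

$$w\min\{\theta\bar Q(x^K),\|x^K\|^2\}\ \ge\ Z(\theta):=\theta^{S}e^{-24\mu U}\left[100\Big(1+\frac{U}{(m+1)\theta}\Big)\right]^{-12(m+1)}.\tag{15}$$

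**PROOF.**

*Step 1. Choose the labels.*

Let $k_1<\dots<k_m$ be the steps longer than $\theta$, and put $k_0=-1$ and $k_{m+1}=K$. *Gap* $j$ consists of the steps $k_j<k<k_{j+1}$, and $\tau_j$ is their total length. *Round* $j$ consists of the iterates $x^k$ with $k_j<k\le k_{j+1}$.

Set $n_j=\lfloor\tau_j/\theta\rfloor+1$, so that $\tau_j<t_j\le\tau_j+\theta$. Within a gap $\mu\eta_k\le1/2$, and hence

$$\prod_{k\in\text{gap }j}(1-\mu\eta_k)\ge e^{-2\mu\tau_j}\ge\pi_j.\tag{16}$$

Let link $j$ be held exactly when $1\le j\le m-1$ and $\lambda\tau_j\le1/2$. Since $\sum_j\tau_j=U$, at least $S$ links are held.

Define $H^0=0$ and $H^{k+1}=(1-a_k)H^k+\eta_k$. Because $1-\lambda H^k=\prod_{l<k}(1-a_l)$, this sequence is nondecreasing and at most $1/\lambda$. Also, $H^{k_j+1}>\theta$ for $1\le j\le m$. We may therefore choose $d_0,\dots,d_{m-1}\ge0$ so that

$$2^{h_j}\theta\le H^{k_j+1}<2^{h_j+1}\theta,\qquad 1\le j\le m.$$

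For $j<m$, the inequality $H^{k_{j+1}+1}\le H^{k_j+1}+\tau_j+\eta_{k_{j+1}}$ gives

$$2^{d_j}\le2+n_j+\eta_{k_{j+1}}/\theta\le4n_j\eta_{k_{j+1}}/\theta.$$

Consequently,

$$1\le\bar\eta_j\le\eta_{k_{j+1}}.\tag{17}$$

For $r\in\{\mu,\lambda\}$, let $\ell_j(r)$ be the result of starting at $\ell=0$ and applying $\ell\leftarrow(1-r\eta_k)\ell+\eta_k$ through gap $j$. The running values are nondecreasing and at most $\tau_j$. Moreover, $1-r\ell_j(r)$ is the product of the factors $1-r\eta_k$.

For a free link $j<m$, choose the integer $i_j\ge1$ with

$$\ell_j(\mu)<i_j\theta\sigma_{j+1}\le\ell_j(\mu)+\theta\sigma_{j+1}.\tag{18}$$

Then $i_j\le3n_j/\pi_j$.

For a held link, put $B_j=H^{k_j+1}\prod_{k\in\text{gap }j}(1-a_k)$. The product is at least $1-\lambda\tau_j\ge1/2$, so $2^{-h_j-2}B_j\in[\theta/8,\theta/2]$. Let $i_j$ be the smallest positive integer for which $\rho_jB_j>\ell_j(\lambda)$. Then

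$$\ell_j(\lambda)<\rho_jB_j\le\ell_j(\lambda)+\theta/2,\qquad i_j\le8n_j,\qquad\rho_j\le2n_j.\tag{19}$$

Finally, set $d_m=0$ and $i_m=1$. These choices satisfy (14), and every link has

$$\sigma_{j+1}\ge\pi_j/(6n_j).\tag{20}$$

*Step 2. Set up the induction.*

On a box, (5) acts coordinatewise. For any one coordinate:

- if $z^k\in[0,M]$, then $z^{k+1}=x^k-\eta_kg^k$;
- if $x^k>0$, then $x^{k+1}\ge\min\{M,\ x^k-\eta_kg^k\}$;
- if $z^k\le0$, then $x^k=0$ and $z^{k+1}=(1-a_k)z^k-\eta_kg^k$.

We prove by induction on $j$ that link $j$ is dormant before round $j$, and that

$$p_j^{k_j+1}\ge b_j+D_j,\qquad \Gamma_j+\mu b_j\le D_j/\sigma_j.\tag{21}$$

This holds for $j=0$. Assume it for $j$.

By Lemma 1(iv), the $v$-coordinate of a link keeps $z=0$ for as long as that link has been dormant. Hence link $j+1$, if it exists, stays dormant until $p_{j+1}$ first exceeds $b_{j+1}$. Before round $j$, the coordinate $p_{j+1}$ therefore receives only the gradient $\Gamma_{j+1}\ge0$ and remains at zero. At the start of round $j$, the $z$-values of $v_j$ and $p_{j+1}$ are $0$ and $-\Gamma_{j+1}H^{k_j+1}$, respectively.

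*Step 3. Show that throughout round $j$,*

$$V^k:=\max\{v^k,\ p^k-b-24A\}\ge Y.\tag{22}$$

Let $k'$ be the first iterate of the round with $p^k-b-v^k\le24A$, or the last iterate of the round if there is none. Put $\beta=98/(\pi\sigma)$. By (6) and (21), $\beta A\ge\Gamma+\mu b+2A$.

Start two comparison sequences at $\alpha=D$ and $\bar v=0$, and update them through the gap by

$$\alpha^{k+1}=(1-\mu\eta_k)\alpha^k-\eta_k\beta A,\qquad \bar v^{k+1}=(1-\mu\eta_k)\bar v^k+\eta_kA.$$

We have $\alpha^k\le D$ and $0\le\bar v^k\le At$, so the upper bound $M$ does not affect the comparison.

For $k<k'$, we have $p^k>0$. By Lemma 1(i), applied to link $j$ and to the preceding link if there is one, the gradient in $p$ is at most $\Gamma+\mu p^k+2A$. By Lemma 1(ii), the gradient in $v$ equals $\mu v^k-A$. It follows that $p^k-b\ge\alpha^k$ and $v^k=\bar v^k$ for $k\le k'$.

By (16), $\alpha^k+\beta\bar v^k\ge\pi D$. For $k\le k'$ we obtain

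$$(1+\beta)V^k\ge\pi D-24A=\tfrac34\pi D.$$

Since $1+\beta\le99/(\pi\sigma)$, this gives $V^k\ge\pi^2\sigma D/132=2Y/\pi$.

If the round continues beyond $k'$, then $v^{k'}=V^{k'}\ge2Y/\pi$. The gradient in $v$ is always at most $\mu v^k+\epsilon W$. Induction over the remaining iterates, using (16), gives

$$v^k\ge 2Y-\epsilon Wt=2Y-Y/50\ge Y.$$

This proves (22).

*Step 4. Pass to the next link.*

When $j<m$, write $\eta=\eta_{k_{j+1}}>\theta$.

Suppose first that link $j$ is free, so that $Y=50Wt$. While $p'\le Wt$, (22) gives $V^k-p'\ge49Wt>24W$, and Lemma 1(iii) applies. As long as the next link is dormant or absent, the gradient in $p'$ is therefore $\mu p'-W$.

Thus $p'/W$ follows the recursion defining $\ell_j(\mu)$. This keeps $p'\le Wt$ and, for $j<m$, keeps $p'<b_{j+1}$ by (18). Both conditions persist throughout the round. For $j<m$, the long step then produces the $z$-value

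$$W\ell_j(\mu)+\eta W\big(1-\mu\ell_j(\mu)\big)\ \ge\ W\ell_j(\mu)+2\eta\sigma_{j+1}W\ \ge\ b_{j+1}+D_{j+1},$$

by (16)–(18). In addition, $\mu b_{j+1}\le W(1-\pi+\mu\theta\pi/2)\le W$.

Suppose next that link $j$ is held, so that $\epsilon Y=50W$. Put

$$F=W-\Gamma_{j+1}=2\sigma_{j+1}W,$$

and note that $\Gamma_{j+1}=\rho F$. While $p'=0$, the next link is dormant and Lemma 1(iii) applies. The $z$-value of $p'$ then follows

$$z\leftarrow(1-a_k)z+\eta_kF.$$

Run through the whole gap, this recursion ends at $F(\ell_j(\lambda)-\rho B_j)$, which lies in $[-F\theta/2,0)$ by (19). The recursion preserves nonnegativity, so all its earlier values are negative as well. Hence $p'=0$ throughout the round. The long step produces a $z$-value of at least

$$-F\theta/2+\eta F\ \ge\ \eta\sigma_{j+1}W\ \ge\ D_{j+1}=b_{j+1}+D_{j+1}.$$

In both cases $b_{j+1}+D_{j+1}\le M$ and $\Gamma_{j+1}+\mu b_{j+1}\le W\le D_{j+1}/\sigma_{j+1}$. This establishes (21) for $j+1$ and completes the induction.

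*Step 5. Multiply the gains.*

The last link is free, and $x^K$ belongs to its round. Equations (13) and (22), together with $p_{m+1}\le W_mt_m$, give

$$\bar Q(x^K)\ge W_m(49W_mt_m-24W_m)\ge\frac{Y_m^2}{100\,t_m},\qquad \|x^K\|\ge Y_m.$$

The left side of (15) is thus at least $wY_m^2/(100n_m)$.

We have $Y_0=\pi_0^3/264$. From (6), (9) and (20),

$$\frac{Y_{j+1}}{Y_j}=\frac{\pi_{j+1}^3\sigma_{j+1}^2\bar\eta_j}{13200\,\epsilon_jt_j}\ \ge\ \frac{\pi_{j+1}^3\pi_j^2\,2^{d_j}\,\theta^{s_j/2}}{2\cdot10^6\,n_j^4}.$$

By (14), factor $j$ of the weight (11) is at least $\pi_j^2/(2048\,n_j^4\,2^{d_j})$. Therefore

$$\frac{wY_m^2}{100\,n_m}\ \ge\ \prod_{j=0}^m\frac{\pi_j^{12}\theta^{s_j}}{10^{16}n_j^{12}}\ \ge\ \theta^Se^{-24\mu U}\prod_{j=0}^m(100n_j)^{-12},$$

where we used $\pi_j^{12}\ge e^{-24\mu\tau_j-12}$ and $10^{16}e^{12}<100^{12}$. Since $\sum_jn_j\le m+1+U/\theta$, the arithmetic-geometric mean inequality yields (15). $\square$

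It remains to choose the scale. Let $\theta^*$ be the largest power of two not exceeding $\min\{N,1/(2\mu)\}$, with $1/0=\infty$, and let $\Theta=\{1,2,4,\dots,\theta^*\}$. Put $\delta=1/56$ and $\theta_0=2^{448}$, so that $\theta_0^\delta=256$. Call a scale *crowded* if

$$\theta\ge\theta_0,\qquad m(\theta)\ge8,\qquad U(\theta)\le m(\theta)\min\{\theta^{1+\delta},\,1/(8\lambda)\}.\tag{23}$$

**LEMMA 3.** *Let $\theta$ be the smallest crowded scale in $\Theta$, or $\theta^*$ if there is none. Then $U(\theta)\le C_1N$, where $C_1=e^{33}\theta_0+7$. If no scale in $\Theta$ is crowded, then also $m(\theta^*)\theta^*\le8C_1N$.*

**PROOF.** Consider an uncrowded scale $\vartheta\ge\theta_0$ with $m(\vartheta)\ge8$. Some step is longer than $\vartheta$, and all steps have length at most $1/\lambda$, so $\lambda\vartheta<1$. The last condition in (23) fails, which means that

$$m(\vartheta)\vartheta<U(\vartheta)\max\{\vartheta^{-\delta},8\lambda\vartheta\}\le8U(\vartheta).\tag{24}$$

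Hence

$$U(2\vartheta)\le U(\vartheta)+2\vartheta m(\vartheta)\le U(\vartheta)\big(1+2\vartheta^{-\delta}+16\lambda\vartheta\big).$$

Over the powers of two in $[\theta_0,1/\lambda)$, the terms $2\vartheta^{-\delta}$ sum to less than 1, and the terms $16\lambda\vartheta$ sum to less than 32.

If $\theta\le\theta_0$, then $U(\theta)\le\theta_0N$. Otherwise, start from $U(\theta_0)\le\theta_0N$ and double the scale until it reaches $\theta$ or at most seven longer steps remain. During this process $U$ grows by a factor of at most $e^{33}$. Any remaining steps add at most $7\theta\le7N$ to $U(\theta)$. This proves the first assertion.

For the second, either $\theta^*<\theta_0$, or $m(\theta^*)\le7$, or (24) applies to $\theta^*$. These cases bound $m(\theta^*)\theta^*$ by $\theta_0N$, $7N$ and $8C_1N$, respectively. $\square$

**PROOF OF THEOREM 1.** Dividing $Q$, $\mu$, $\lambda$ and $\lambda_0$ by $L$ leaves the iterates unchanged, so we take $L=1$.

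*Step 1. Assemble one problem.*

Take every chain whose scale is in $\Theta$, which has at most $N+1$ links, and whose labels satisfy (14) with $\lambda_0$ in place of $\lambda$. This family is finite and depends only on $N$, $\mu$ and $\lambda_0$.

Let $\gamma(\theta^*)=1/2$, and let $\gamma(\theta)=1/(4\theta)$ for the other scales. These numbers sum to at most 1. Shrink a chain of scale $\theta$ and weight $w$ by the factor $u=\sqrt{\gamma(\theta)w}$. That is, multiply its box and starting point by $u$, and replace $Q(x,\omega)$ by $u^2Q(x/u,\omega)$. This preserves its form, smoothness and strong convexity, and it multiplies its iterates by $u$.

Give the shrunken chains disjoint variables and add their costs. By Lemma 1, the resulting problem satisfies (a), with $x^*=0$ and optimal value zero. Furthermore,

$$0<R^2=\sum_{\text{chains}}\gamma(\theta)w\le1.$$

Now fix any run and any $K\le N$. However the stepsizes were selected, once their values are fixed the coordinates of each chain follow (5) for that chain. Choose $\theta$ by Lemma 3. The chain supplied by Lemma 2 is in our family, and all other chains have nonnegative cost. Since $\theta\le N$,

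$$\min\{N\bar Q(x^K),\ \|x^K\|^2\}\ge\gamma(\theta)Z(\theta).\tag{25}$$

*Step 2. Treat a crowded scale.*

By (23), $S-1\ge m-2-m/4\ge m/2$. The bracket in (15) is at most $200\theta^\delta\le\theta^{2\delta}$, and $12(m+1)\le14m$. Since $\gamma(\theta)\ge1/(4\theta)$ and $28\delta=1/2$,

$$\gamma(\theta)Z(\theta)\ge\tfrac14\theta^{m/2-28\delta m}e^{-24\mu U}\ge\tfrac14e^{-24C_1\mu N}.$$

*Step 3. Treat the remaining case.*

Here $\theta=\theta^*$ and $\gamma(\theta)=1/2$. Using $100(1+x)\le e^{5+x}$ in (15), we find

$$Z(\theta^*)\ge\exp\big(-24\mu U-60(m+1)-12U/\theta^*\big).$$

Lemma 3 gives $U\le C_1N$ and $m\le8C_1N/\theta^*$. The definition of $\theta^*$ gives $N/\theta^*\le2+4\mu N$. The exponent is therefore at least $-C_2(1+\mu N)$ for an absolute constant $C_2$.

In either case, (25) and $R\le1$ imply (12). $\square$

If the stepsizes, $\lambda$ and $K$ are prescribed, the single chain used in the proof suffices. It has at most $2N+3$ variables.

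### Tightness and Other Approximations

A constant stepsize attains (12), up to the values of $c$ and $C$. The proof uses the potential function of Cheung and Powell.

**THEOREM 3.** *Let $\bar Q$ be $L$-smooth and $\mu$-strongly convex, with $0\le\mu\le L$, and let $R=\|x^0-x^*\|$ for an optimal $x^*$. With approximation (4), $\lambda=L$, $a_k=1/2$ and exact gradients, SHAPE satisfies*

$$\bar Q(x^N)-\bar Q(x^*)\le\frac{LR^2}{N}e^{-\mu N/(4L)},\qquad \|x^N-x^*\|^2\le R^2e^{-\mu N/(2L)}.$$

**PROOF.** Take $L=1$. For $x\in\mathcal X$, let

$$T^k(x)=\hat Q^k(x)-\hat Q^k(x^k)=\tfrac12\|x-x^k\|^2+(\hat q^k)^T(x-x^k).$$

Both terms are nonnegative. Put $\Delta=x^{k+1}-x^k$. From (2) and $(\hat q^k)^T\Delta\ge0$,

$$\begin{aligned}T^{k+1}(x)&=T^k(x)-T^k(x^{k+1})+\tfrac12(g^k-\hat q^k)^T(x-x^{k+1})\\&\le T^k(x)-\tfrac12\|\Delta\|^2-\tfrac12(\hat q^k)^T(x-x^k)+\tfrac12(g^k)^T(x-x^{k+1}).\end{aligned}$$

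Smoothness and strong convexity give

$$(g^k)^T(x-x^{k+1})\le\bar Q(x)-\bar Q(x^{k+1})-\tfrac\mu2\|x-x^k\|^2+\tfrac12\|\Delta\|^2.$$

With $q=1-\mu/2$, it follows that

$$T^{k+1}(x)\le qT^k(x)-\tfrac12\big(\bar Q(x^{k+1})-\bar Q(x)\big).$$

Taking $x=x^k$ shows that the objective values do not increase. Taking $x=x^*$ gives $T^N(x^*)\le q^NR^2/2$, which implies the distance bound. It also gives

$$\big(\bar Q(x^N)-\bar Q(x^*)\big)\sum_{k=1}^Nq^{-k}\le R^2.$$

The sum is at least $Nq^{-N/2}\ge Ne^{\mu N/4}$. $\square$

Nor does a nonquadratic separable approximation, fixed before the problem, avoid the lower bound.

**COROLLARY 1.** *In the dimension supplied by Theorem 1, let $\hat Q^0$ be separable, strongly convex and twice continuously differentiable on the whole space. Choose units so that its Hessian at its minimizer $\bar x$ is $\lambda I$, with $\lambda\ge\lambda_0$. Then there is an $L$-smooth, $\mu$-strongly convex problem on a box for which SHAPE, with this approximation, exact gradients and any stepsizes in $(0,1]$, satisfies (12) with $c/2$ in place of $c$.*

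**PROOF.** Shrink the problem of Theorem 1 by a factor $u$, and translate its starting point to $\bar x$. Running SHAPE on this problem is equivalent to running it on the original problem with the approximation

$$G_u(x)=u^{-2}\big[\hat Q^0(\bar x+u(x-x^0))-\hat Q^0(\bar x)\big].$$

As $u\to0$, the quantity $e_u=\sup_{\mathcal X}\|\nabla G_u(x)-\lambda(x-x^0)\|$ tends to zero.

Let $r^k$ be the slope of the accumulated linear correction. By (2),

$$r^{k+1}=(1-a_k)r^k+a_k\big(\nabla\bar Q(x^k)-\nabla G_u(x^k)\big).$$

Let $\tilde x^k$ and $\tilde r^k$ belong to the run with approximation (4) and the same stepsizes. Adding the optimality conditions for the two runs gives

$$\lambda\|x^k-\tilde x^k\|\le\|r^k-\tilde r^k\|+e_u.$$

Since $\nabla\bar Q$ is Lipschitz, induction shows that $\max_{k\le N}\|x^k-\tilde x^k\|\to0$, uniformly over the stepsizes. The claim follows for small $u$, because (12) is invariant under shrinking and translation. $\square$

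## 4. SUMMARY

For smooth convex problems with exact gradients, a quadratic approximation and stepsizes in $(0,1]$, the best dimension-free worst-case rate of SHAPE is $\Theta(1/N)$. For condition number $\kappa\ge2$, reducing the distance to the optimum by a small factor $\varepsilon$ takes $\Theta(\kappa\log(1/\varepsilon))$ iterations in the worst case. A constant stepsize attains both orders, and complete knowledge of the problem does not yield stepsizes that improve them. Removing the memory term in (3) does permit an improvement. In this worst-case sense, the analogy with conjugate gradients points in the wrong direction.

These results do not predict performance at practical horizons. The constants are far too weak for that, and the separation uses exact gradients. With one sample per iteration, sampling error may dominate for both methods. The results also leave room for gains from an approximation fitted to the particular problem.

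Two questions remain open. One is whether a problem of dimension polynomial in $N$ can defeat all stepsizes at once. The other is whether stepsizes above 1, which Cheung and Powell exclude and which reverse the sign of the memory term, can restore acceleration.
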